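# A sharper bound and the exact convergence region for the single-step HSS method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-step HSS (SHSS) iteration for non-Hermitian positive definite linear systems is studied. We show that the smallest eigenvalue of the Hermitian part, in the spectral radius bound of Li and Wu, can be replaced by a quantity defined through the resolvent of the coefficient matrix. The new bound is strictly smaller for every positive parameter, unless the old one is already an equality. For every matrix, it is exact to first order as the parameter tends to infinity. When convergence is not unconditional, the largest divergent parameter is an eigenvalue of an explicit matrix. Finally, we determine all sets of parameters that occur as the convergence region for a matrix of some order. Such a region can have any finite number of components.

**Keywords:** Non-Hermitian matrix; Matrix splitting; SHSS method; Convergence region; Pseudospectra

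## 1. Introduction

Consider the linear system

$$Ax=b,\tag{1.1}$$

where $A\in\mathbb C^{n\times n}$ has a positive definite Hermitian part $H=\frac12(A+A^*)$ and a nonzero skew-Hermitian part $S=\frac12(A-A^*)$. The HSS method of Bai, Golub and Ng [1] treats (1.1) by alternating solves with $\alpha I+H$ and $\alpha I+S$. Li and Wu [2] removed the second solve and obtained the following scheme.

**The SHSS method:** Choose $\alpha>0$ and a starting vector $x^{(0)}$, and compute

$$(\alpha I+H)x^{(k+1)}=(\alpha I-S)x^{(k)}+b,\qquad k=0,1,\ldots.\tag{1.2}$$

Its iteration matrix is $T_\alpha=(\alpha I+H)^{-1}(\alpha I-S)$. With $\lambda=\lambda_{\min}(H)$ and $\sigma=\|S\|_2$, the main theorem of [2] states that

$$\rho(T_\alpha)\le\delta_\alpha=\frac{\sqrt{\alpha^2+\sigma^2}}{\alpha+\lambda}.\tag{1.3}$$

Hence (1.2) converges if $\alpha>(\sigma^2-\lambda^2)/(2\lambda)$.

Several variants have since been analyzed, including a parameterized method for complex symmetric systems [3] and methods with a Hermitian positive definite shift in place of $\alpha I$ [4,5]. The scheme (1.2) is also the implicit–explicit Euler method with step $1/\alpha$. For implicit–explicit methods, Rosales et al. [6] derived sufficient stability conditions from numerical ranges. However, the bounds given by $\|T_\alpha\|_2$ and by the numerical range of $A$ can require $\alpha$ to be of order $1/\lambda$ even when the true threshold stays bounded (Example 1). To our knowledge, the possible forms of the convergence region

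$$\Omega(A)=\{\alpha>0:\rho(T_\alpha)<1\}$$

have not been determined either.

In this paper, we first prove (1.3) with $\lambda$ replaced by a number $\ell_\alpha\ge\lambda$, which tends to the smallest real part of an eigenvalue of $A$ as $\alpha\to\infty$ (Theorem 2.1). No further assumption on $A$ is needed. Next, we find the exact convergence threshold and bound it in terms of $\sigma$ and the distance to instability (Theorem 2.2). Finally, we characterize the sets $\Omega(A)$, for matrices of unrestricted order (Theorem 2.3). In particular, increasing $\alpha$ can destroy convergence.

Pseudospectra and the distance to instability are standard notions [7,8]. The Kronecker determinant in Theorem 2.2 is the guardian map technique of Saydy, Tits and Abed [9]; see also [10]. The unconditional case of that theorem is an elementary numerical range argument of the kind used in [6].

## 2. Convergence analysis

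Let $m(z)$ be the smallest singular value of $A-zI$. This function is 1-Lipschitz and tends to infinity with $|z|$. Put

$$d=\min_{\omega\in\mathbb R}m(i\omega),\qquad \lambda_A=\min\{\operatorname{Re}z: m(z)=0\}.$$

Thus $d$ is the distance of $-A$ to instability. For a unit vector $x$,

$$\|(A-zI)x\|_2\ge\operatorname{Re}\,x^*(A-zI)x\ge\lambda-\operatorname{Re}z.\tag{2.1}$$

Together with the Lipschitz property, this gives $\lambda\le d\le\lambda_A$.

We call $\ell>0$ *admissible* for $\alpha$ if

$$m(z)\ge\eta\quad\text{whenever }\operatorname{Re}z\le\ell-\eta,\tag{2.2}$$

where $\eta=(\ell^2+\sigma^2)/(\alpha+\ell)$.

**Lemma 2.1.** *For every $\alpha>0$ there is a largest admissible number $\ell_\alpha$, and $\lambda\le\ell_\alpha\le\lambda_A$. Moreover:*

(i) *$\ell_\alpha$ is nondecreasing and tends to $\lambda_A$ as $\alpha\to\infty$;*

(ii) *if $\lambda_A>\lambda$, then $\ell_\alpha>\lambda$ for every $\alpha>0$;*

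(iii) *$\ell_\alpha\ge d$ for $\alpha\ge\sigma^2/d$.*

**Proof.** By the Lipschitz property, if (2.2) holds for a pair $(\ell,\eta)$, it holds for $(\ell,\eta')$ whenever $0<\eta'\le\eta$. This has two consequences. First, an admissible $\ell$ stays admissible when $\alpha$ increases. Second, $A$ has no eigenvalue with real part below $\ell$, so $\ell\le\lambda_A$.

Admissibility means that the continuous function

$$\ell\longmapsto\min_{\operatorname{Re}z\le\ell-\eta}m(z)-\eta\tag{2.3}$$

is nonnegative. By (2.1) this holds at $\ell=\lambda$, so $\ell_\alpha$ exists. If $0<\ell<\lambda_A$, then $m$ has a positive minimum on $\operatorname{Re}z\le\ell$, while $\eta\to0$ as $\alpha\to\infty$. This proves (i).

If (2.3) vanishes at $\ell=\lambda$, then equality holds throughout (2.1) for some $z$ and $x$. Then $x$ is an eigenvector of $A$ whose eigenvalue has real part $\lambda$. Hence, if $\lambda_A>\lambda$, the function (2.3) is positive at $\lambda$, and (ii) follows.

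For $t\ge0$ and real $\omega$, positivity of $H$ gives $\|(A-i\omega I+tI)x\|_2\ge\|(A-i\omega I)x\|_2$. So (2.2) holds for the pair $(d,d)$. Since $(d^2+\sigma^2)/(\alpha+d)\le d$ for $\alpha\ge\sigma^2/d$, (iii) follows. □

The next lemma uses the component of the eigenvalue equation orthogonal to the eigenvector, which the Rayleigh quotient discards.

**Lemma 2.2.** *Let $T_\alpha x=\mu x$ with $\|x\|_2=1$. Write $\zeta=x^*Ax=h+is$ with $h,s$ real, and put $u=Hx-hx$. Then*

$$\mu=\frac{\alpha-is}{\alpha+h},\qquad Sx=isx-\mu u,\tag{2.4}$$

*and, for every real $t$,*

$$m(\zeta-t)^2\le t^2+(h^2+s^2)\frac{\sigma^2-s^2}{\alpha^2+s^2}.\tag{2.5}$$

**Proof.** We have $u\perp x$ and $(\alpha I-S)x=\mu(\alpha+h)x+\mu u$, which gives (2.4). Therefore $|\mu|^2\|u\|_2^2\le\sigma^2-s^2$ and

$$(A-(\zeta-t)I)x=tx+(1-\mu)u.$$

Taking norms and using $(1-\mu)/\mu=(h+is)/(\alpha-is)$ gives (2.5). □

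The improvement of (1.3) is as follows.

**Theorem 2.1.** *Let $A\in\mathbb C^{n\times n}$ be non-Hermitian and positive definite. For every $\alpha>0$,*

$$\rho(T_\alpha)\le\widehat\delta_\alpha:=\frac{\sqrt{\alpha^2+\sigma^2}}{\alpha+\ell_\alpha}\le\delta_\alpha.\tag{2.6}$$

*In particular, the SHSS method converges if $\sigma^2<\ell_\alpha^2+2\alpha\ell_\alpha$. Moreover:*

(i) *if $\lambda_A>\lambda$, then $\widehat\delta_\alpha<\delta_\alpha$ for every $\alpha>0$;*

(ii) *as $\alpha\to\infty$, both $\alpha(1-\rho(T_\alpha))$ and $\alpha(1-\widehat\delta_\alpha)$ tend to $\lambda_A$, whereas $\alpha(1-\delta_\alpha)$ tends to $\lambda$;*

(iii) *for each $\alpha$, no smaller bound holds for all matrices with the same $\lambda$, $\sigma$ and $\ell_\alpha$.*

**Proof.** Let $\ell=\ell_\alpha$, $L=\alpha+\ell$ and $R=\sqrt{\alpha^2+\sigma^2}$. Then

$$\eta=L-2\alpha+R^2/L,\qquad c:=\ell-\eta=\alpha-R^2/L.$$

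Take an eigenvalue $\mu$ as in Lemma 2.2, and set

$$\tau=\sqrt{\alpha^2+s^2}\,/R\in[\alpha/R,1],\qquad h_0=L\tau-\alpha.$$

Suppose that $|\mu|>R/L$. By (2.4), $0<h<h_0$. The arithmetic–geometric mean inequality gives

$$h_0-c=L\tau+R^2/L-2\alpha\ge2\sqrt{R\alpha}-2\alpha>0.$$

Hence $t=\max\{h-c,0\}$ satisfies $0\le t<h_0-c$ and $\operatorname{Re}(\zeta-t)\le c$. By (2.2) and (2.5),

$$\eta^2<(h_0-c)^2+(h_0^2+s^2)\frac{1-\tau^2}{\tau^2}.\tag{2.7}$$

Now substitute the identities

$$h_0-c=\eta-L(1-\tau),\qquad h_0^2+s^2=\tau^2L\eta-2\alpha L\tau(1-\tau).$$

The right-hand side of (2.7) becomes

$$\eta^2+L(1-\tau)^2\Big(L-\eta-2\alpha\frac{1+\tau}{\tau}\Big)=\eta^2-(1-\tau)^2\Big(R^2+\frac{2\alpha L}{\tau}\Big)\le\eta^2.$$

This contradiction proves (2.6), and (i) follows from Lemma 2.1(ii).

We have $T_\alpha=I-\alpha^{-1}(I+H/\alpha)^{-1}A$. Continuity of eigenvalues therefore gives $\rho(T_\alpha)=1-\lambda_A/\alpha+o(1/\alpha)$, and (ii) follows from Lemma 2.1(i).

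For (iii), the direct sum $A\oplus(\ell_\alpha+i\sigma)$ has the same $\lambda$, $\sigma$ and $\ell_\alpha$ as $A$. Its scalar block attains $\widehat\delta_\alpha$. □

The case $\lambda_A=\lambda$, excluded in (i), needs a preliminary step, because (2.6) applied directly to $A$ then returns $\delta_\alpha$. An eigenvector of $A$ whose eigenvalue has real part $\lambda$ minimizes the Rayleigh quotient of $H$, so it is a common eigenvector of $H$ and $S$. Thus $A$ is unitarily similar to $\operatorname{diag}(\lambda+is_j)\oplus A'$, where $A'$ is absent or has $\lambda_{A'}>\lambda$. The new bound is then taken blockwise. For a Hermitian block we use the exact value, which is (2.6) with $\sigma=0$ and $\ell_\alpha$ its smallest eigenvalue.

The bound is exact for the scalar blocks. For $A'$ it is less than $\delta_\alpha$, since either the Hermitian part of $A'$ has smallest eigenvalue above $\lambda$, or (i) applies. The largest of the block bounds is therefore strictly below $\delta_\alpha$ unless $\rho(T_\alpha)=\delta_\alpha$.

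**Corollary 2.1.** *Under the assumptions of Theorem 2.1, the bound (1.3) holds with $d$ in place of $\lambda$ for all $\alpha\ge\sigma^2/d$. For $\alpha=\sigma^2/d$,*

$$\rho(T_\alpha)\le\frac{\sigma}{\sqrt{d^2+\sigma^2}}.$$

**Proof.** Combine (2.6) with Lemma 2.1(iii). □

We turn to the exact threshold. The eigenvalues of $A$ have positive real parts, so the matrix

$$C=(A\otimes I+I\otimes\bar A)^{-1}(S\otimes\bar S-H\otimes\bar H)$$

is well defined. For $n=1$ it equals $(\sigma^2-\lambda^2)/(2\lambda)$.

**Theorem 2.2.** *Let $A\in\mathbb C^{n\times n}$ be non-Hermitian and positive definite. If $\rho(H^{-1}S)\le1$, then $\Omega(A)=(0,\infty)$. Otherwise $C$ has a largest positive real eigenvalue $\alpha_c$, and:*

(i) *$\rho(T_{\alpha_c})=1$, and $\rho(T_\alpha)<1$ for all $\alpha>\alpha_c$;*

(ii) *$\Omega(A)$ is a union of at most $(n^2+1)/2$ open intervals, whose finite endpoints are positive eigenvalues of $C$;*

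(iii) *$\alpha_c<\sigma^2/(2d)+\sigma$.*

**Proof.** If $\rho(H^{-1}S)=\|H^{-1/2}SH^{-1/2}\|_2\le1$, then $|s|\le h$ in (2.4), so $|\mu|<1$.

Now let $\rho(H^{-1}S)>1$. Then $\rho(T_\alpha)>1$ for small $\alpha$ by continuity, and $\rho(T_\alpha)<1$ for large $\alpha$ by (2.6). Put $M=\alpha I+H$ and $N=\alpha I-S$. The terms in $\alpha^2$ cancel in

$$M\otimes\bar M-N\otimes\bar N=(A\otimes I+I\otimes\bar A)(\alpha I-C).$$

In terms of the eigenvalues $\mu_j$ of $T_\alpha$, the determinant of this matrix is

$$\chi(\alpha)=(\det M)^{2n}\prod_{j,k=1}^n(1-\mu_j\bar\mu_k).$$

So $\chi$ is a real polynomial of degree $n^2$ whose roots are the eigenvalues of $C$. It is positive on $\Omega(A)$ and vanishes when $\rho(T_\alpha)=1$. Hence every finite boundary point of $\Omega(A)$ is a positive root, and the largest point outside $\Omega(A)$ is the largest real root. This proves (i).

Suppose $\Omega(A)$ has $k$ components. Each of the $k-1$ closed gaps between them contains a positive even number of roots, counted with multiplicity. The point $\inf\Omega(A)$ is a further root. Thus $2k-1\le n^2$, which proves (ii).

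For (iii), take $\alpha=\alpha_c$ and $|\mu|=1$ in Lemma 2.2. Then $s^2=h^2+2\alpha h$, so $h<\sigma^2/(2\alpha)$. By (2.4), with respect to $\mathbb Cx\oplus x^\perp$,

$$A=\begin{pmatrix}\zeta&(1+\bar\mu)u^*\\(1-\mu)u&A_{22}\end{pmatrix},\qquad H=\begin{pmatrix}h&u^*\\u&H_{22}\end{pmatrix}.$$

For real $\omega$, put $y=(A_{22}-i\omega I)^{-1}u$ and $q(\omega)=u^*y$, with $q=0$ if $n=1$. Positivity of $H$ gives

$$\operatorname{Re}q=y^*H_{22}y\ge|q|^2/h,$$

that is, $|q-h/2|\le h/2$. Since $(1+\bar\mu)(1-\mu)=2is/(\alpha+h)$, the Schur complement of the lower right block of $A-i\omega I$ is

$$g(\omega)=\zeta-i\omega-\frac{2is}{\alpha+h}\,q(\omega).$$

Its reciprocal is $x^*(A-i\omega I)^{-1}x$, so $|g(\omega)|\ge d$. As $q$ is bounded and continuous, $g(\omega)$ is real for some $\omega$. At that point, $|\operatorname{Im}q|\le h/2$ yields

$$d\le h\Big(1+\frac{|s|}{\alpha+h}\Big)<\frac{\sigma^2}{2\alpha}\Big(1+\frac\sigma\alpha\Big).$$

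Therefore $\sigma^2/(2d)>\alpha^2/(\alpha+\sigma)>\alpha-\sigma$. □

It remains to see what can happen below $\alpha_c$. Write $\Delta(A)=(0,\infty)\setminus\Omega(A)$ for the set of divergent parameters.

**Theorem 2.3.** *A subset of $(0,\infty)$ equals $\Delta(A)$ for a non-Hermitian positive definite matrix $A$ of some order if and only if it is empty or has the form*

$$(0,b_0]\cup[a_1,b_1]\cup\dots\cup[a_k,b_k],\tag{2.8}$$

*where $k\ge0$ and $0<b_0<a_1\le b_1<\dots<a_k\le b_k<\infty$. The matrix can always be chosen real.*

Every nonempty $\Delta(A)$ contains an interval starting at zero. The difficulty is to create another component while keeping this first interval arbitrarily short. We do this first for a limiting problem, and then transfer the result to (1.2).

**Lemma 2.3.** *For each $\varepsilon\in(0,1)$ there are Hermitian matrices $G$ and $P\succeq0$, and a number $\alpha_0>0$, with the following properties.*

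(a) *$G+\alpha P$ is positive definite for large $\alpha$.*

(b) *For $\alpha\ge\varepsilon\alpha_0$, all eigenvalues of $G+(1+i)\alpha P$ have positive real part, except for one algebraically simple imaginary eigenvalue at $\alpha=\alpha_0$.*

(c) *The analytic branch $\xi(\alpha)$ through that eigenvalue satisfies $\operatorname{Re}\xi'(\alpha_0)=0$ and $\operatorname{Re}\xi''(\alpha_0)>0$.*

**Proof.** Fix an integer $N$ with $2^{-N}\le\varepsilon$. For large $r$, put $t_1=r^{N+1/2}$ and

$$\phi(\xi)=\sum_{j=1}^N\frac{2^{-j}}{1-\xi/r^j}+2^{-N}\Big(1+\frac{\xi}{r^{N+1}}\Big),\qquad\psi(t)=\frac{1-t}{1+t^2}.$$

We have $\psi(0)=1$ and $\psi(\infty)=0$. On $[0,\infty)$, the function $-\psi$ has a unique, nondegenerate maximum $\gamma_*=(\sqrt2-1)/2$ at $t_*=1+\sqrt2$. For real $t$, let

$$Q(t)=\operatorname{Re}\phi(it)-\operatorname{Im}\phi(it)=\sum_{j=1}^N2^{-j}\psi(t/r^j)+2^{-N}(1-t/r^{N+1}).$$

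As $r\to\infty$, the function $Q-1$ and its first two derivatives tend to zero uniformly on $[0,r^{1/2}]$. For $1\le k\le N$, uniformly on $[r^{k-1/2},r^{k+1/2}]$,

$$Q(t)=2^{-k}\big(1+\psi(t/r^k)\big)+o(1).$$

Hence $Q\ge2^{-N-1}$ on $[0,t_1]$ for large $r$. It follows that $\psi/Q-\psi$ tends to zero uniformly on $[0,t_1]$, and in $C^2$ near $t_*$. For large $r$, therefore, $-\psi/Q$ attains its maximum $\gamma$ over $[0,t_1]$ at a single point $t_0$. This maximum is nondegenerate, and $\gamma\to\gamma_*$, $t_0\to t_*$.

Define

$$f(\xi)=\frac1{1-\xi}+\gamma\phi(\xi),\qquad f(it)=U(t)+iV(t),$$

with $U,V$ real for real $t$. Then $U-V=\psi+\gamma Q$ vanishes in $[0,t_1]$ only at $t_0$, where $U'=V'$ and $U''>V''$. Also $U'(t)<0$ for $t>0$, and $V(t)\le0$ for $t\le0$.

Put $\alpha_0=U(t_0)$. As $r\to\infty$,

$$\alpha_0\to(1+t_*^2)^{-1}+\gamma_*,\qquad U(t_1)\to2^{-N}\gamma_*.$$

Fix $r$ so large that also $U(t_1)<\varepsilon\alpha_0$. Then, for real $t$ and $\alpha\ge\varepsilon\alpha_0$,

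$$f(it)=(1+i)\alpha\iff(t,\alpha)=(t_0,\alpha_0).\tag{2.9}$$

Next we realize $f$ by matrices. Let $p=2^Nr^{N+1}/\gamma$, and let $v\in\mathbb R^{N+1}$ have entries $v_0=\sqrt p$ and $v_j=\sqrt{p\gamma2^{-j}r^j}$ for $1\le j\le N$. Set

$$D=\operatorname{diag}(1,r,\dots,r^N),\qquad G=\begin{pmatrix}-r^{N+1}&v^T\\v&D\end{pmatrix},\qquad P=\operatorname{diag}(p,0,\dots,0).$$

Schur complements give (a), and also

$$\det\big(G+(1+i)\alpha P-\xi I\big)=p\det(D-\xi I)\big((1+i)\alpha-f(\xi)\big).$$

By (2.9), the only imaginary eigenvalue for $\alpha\ge\varepsilon\alpha_0$ is $it_0$, at $\alpha=\alpha_0$. It is simple because $if'(it_0)=(1+i)U'(t_0)\ne0$. Differentiating $f(\xi(\alpha))=(1+i)\alpha$ twice gives

$$\xi'(\alpha_0)=\frac{i}{U'(t_0)},\qquad\operatorname{Re}\xi''(\alpha_0)=-\frac{U''(t_0)-V''(t_0)}{2U'(t_0)^3}>0,$$

which is (c).

By (a), all eigenvalues lie in the open right half-plane for large $\alpha$. As $\alpha$ decreases to $\varepsilon\alpha_0$, only $\xi(\alpha)$ reaches the imaginary axis, and by (c) it returns to the right half-plane. This proves (b). □

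**Lemma 2.4.** *For each $\varepsilon\in(0,1)$ there is $\kappa_0>1$ such that, for every $\kappa\in[1,\kappa_0]$, some non-Hermitian positive definite $A$ satisfies $\Delta(A)\cap[\varepsilon,\infty)=[1,\kappa]$.*

**Proof.** Apply Lemma 2.3 with $\varepsilon/2$. For small real $\theta$ and small $\nu>0$, put

$$G_\theta=G-\theta I,\qquad P_\nu=P+\nu I,\qquad Z=(\nu P_\nu)^{-1/2},$$

$$A=Z^2-iZ(I-\nu G_\theta)Z.$$

The Hermitian part of $A$ is $Z^2\succ0$, and

$$ZT_\alpha Z^{-1}=(I+\alpha\nu P_\nu)^{-1}\big(\alpha\nu P_\nu+i(I-\nu G_\theta)\big)=i(I-\nu B),\tag{2.10}$$

where $B=(I+\alpha\nu P_\nu)^{-1}(G_\theta+(1+i)\alpha P_\nu)$. Thus $\alpha\in\Omega(A)$ if and only if every eigenvalue $\xi$ of $B$ satisfies

$$2\operatorname{Re}\xi-\nu|\xi|^2>0.\tag{2.11}$$

We first treat large $\alpha$. Choose $\alpha_1>2\alpha_0$ with $G+\alpha_1P\succ0$. Let $y$ be a unit eigenvector of (2.10), and put $g=y^*G_\theta y$ and $w=y^*P_\nu y$. The eigenvalue has squared modulus

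$$\frac{(\alpha\nu w)^2+(1-\nu g)^2}{(1+\alpha\nu w)^2},$$

which is less than one if $2(g+\alpha w)>\nu g^2$. For small $|\theta|$ and $\nu$, this holds for all $\alpha\ge\alpha_1$ simultaneously.

Now consider $K=[\varepsilon\alpha_0/2,\alpha_1]$. The matrix $B$ is analytic in $(\alpha,\theta,\nu)$ near $K\times\{(0,0)\}$, and equals $G+(1+i)\alpha P$ when $\theta=\nu=0$. The simple eigenvalue of Lemma 2.3 extends to a smooth branch $\xi(\alpha,\theta,\nu)$. Let $\Phi$ be the left-hand side of (2.11) on this branch. At $(\alpha_0,0,0)$,

$$\Phi=\Phi_\alpha=0,\qquad\Phi_{\alpha\alpha}>0,\qquad\Phi_\theta=-2.$$

Choose a small closed interval $J\subset(\alpha_0/2,2\alpha_0)$ centered at $\alpha_0$. By Lemma 2.3(b) and compactness, there is then $\theta_0>0$ such that the following hold for $|\theta|\le\theta_0$ and $0<\nu\le\theta_0$:

- $\Phi_{\alpha\alpha}>0$ and $\Phi_\theta<0$ on $J$, and $\Phi>0$ at both endpoints of $J$;
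- (2.11) holds for all other eigenvalues if $\alpha\in J$, and for all eigenvalues if $\alpha\in K\setminus J$ or $\alpha\ge\alpha_1$.

Consequently,

$$\Delta(A)\cap[\varepsilon\alpha_0/2,\infty)=\{\alpha\in J:\Phi(\alpha,\theta,\nu)\le0\}.\tag{2.12}$$

At $\nu=0$ we have $\min_J\Phi=-2\theta$. Fix $\nu>0$ so small that this minimum is still positive at $-\theta_0$ and negative at $\theta_0$. It then vanishes at a unique $\theta_1\in(-\theta_0,\theta_0)$.

For $\theta\in[\theta_1,\theta_0]$, strict convexity shows that (2.12) is an interval $[\alpha_-(\theta),\alpha_+(\theta)]$ with continuous endpoints, which coincide only at $\theta_1$. Hence $\alpha_+/\alpha_-$ takes every value in some interval $[1,\kappa_0]$ with $\kappa_0>1$. Finally, $\Delta(cA)=c\Delta(A)$ for $c>0$, and $\alpha_->\alpha_0/2$. So $A/\alpha_-(\theta)$ has the required property. □

**Proof of Theorem 2.3.** Necessity follows from Theorem 2.2.

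For sufficiency, the scalars $1+i$ and $A_0=1+i\sqrt{1+2b_0}$ give the empty set and $(0,b_0]$, respectively. If $k\ge1$, apply Lemma 2.4 with $\varepsilon=b_0/b_k$. Write $\bigcup_j[a_j,b_j]$ as a finite union of intervals $[c,\kappa c]$ with $1\le\kappa\le\kappa_0$. Since $\varepsilon c\le b_0$, scaling gives for each of them a matrix $A'$ with

$$[c,\kappa c]\subseteq\Delta(A')\subseteq(0,b_0]\cup[c,\kappa c].$$

Let $A$ be the direct sum of these matrices and $A_0$. Then $\Delta(A)$ is the union of their sets of divergent parameters, which is (2.8).

Finally, write $A=X+iY$ with $X,Y$ real. The real matrix $\begin{pmatrix}X&-Y\\Y&X\end{pmatrix}$ is unitarily similar to $A\oplus\bar A$, and $\Delta(\bar A)=\Delta(A)$. □

We close this section with three remarks.

- If $\alpha I$ in (1.2) is replaced by $\alpha W$ with $W$ Hermitian positive definite, the iteration matrix is similar to the SHSS matrix of $W^{-1/2}AW^{-1/2}$. The results therefore apply to the preconditioned iteration through this matrix.
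- Each bounded component of $\Omega(A)$ contains a local minimizer of $\alpha\mapsto\rho(T_\alpha)$. By Theorem 2.3, this function can have arbitrarily many local minima below one.
- The numbers $d$ and $\ell_\alpha$ are in general more expensive to compute than $\lambda$, and $C$ has order $n^2$. Also, (2.6) bounds the asymptotic convergence factor and need not bound $\|T_\alpha\|_2$.

## 3. Numerical examples

The following two examples can be checked by hand.

**Example 1.** For $0<\varepsilon<1$, let

$$A=\begin{pmatrix}1+\varepsilon+i&2\\0&1+\varepsilon+i\end{pmatrix}.$$

Here $\lambda=\varepsilon$, $\sigma=2$ and $m(z)=\sqrt{1+|1+\varepsilon+i-z|^2}-1$, so $d>\sqrt2-1$.

For $x=(1,-1)^T/\sqrt2$ we have $x^*Ax=\varepsilon+i$ and $\|T_\alpha^*x\|_2=\sqrt{\alpha^2+2}/(\alpha+\varepsilon)$. These values give the second and third rows of Table 1. The numerical range bound there is the maximum of $|\alpha-is|/(\alpha+h)$ over all $h+is$ in the numerical range of $A$.

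**Table 1.** Parameters for which each test certifies convergence in Example 1.

| Test | Range of $\alpha$ |
|---|---|
| $\delta_\alpha<1$, from [2] | exactly $\alpha>(4-\varepsilon^2)/(2\varepsilon)$ |
| $\lVert T_\alpha\rVert_2<1$ | only if $\alpha>(2-\varepsilon^2)/(2\varepsilon)$ |
| Numerical range bound | only if $\alpha>(1-\varepsilon^2)/(2\varepsilon)$ |
| Theorem 2.2(iii) | all $\alpha\ge7$, for every $\varepsilon$ |

The smallest value of $\delta_\alpha$ is $2/\sqrt{4+\varepsilon^2}$, which tends to one as $\varepsilon\to0$. In contrast, Corollary 2.1 gives

$$\rho(T_{10})\le\frac{\sqrt{104}}{9+\sqrt2}<0.98\qquad\text{for every }\varepsilon\in(0,1).$$

**Example 2.** A disconnected convergence region already occurs for $n=2$. Let

$$A=\begin{pmatrix}10+11i&i\sqrt{10}\\i\sqrt{10}&(1+i)M\end{pmatrix},\qquad M>0.$$

The eigenvalues $z$ of $iT_\alpha$ solve

$$\big(11+i\alpha-z(10+\alpha)\big)\big(M+i\alpha-z(M+\alpha)\big)=10.$$

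Fix $\alpha$ and let $M\to\infty$. One root tends to $(11+i\alpha)/(10+\alpha)$, whose modulus is less than one for $\alpha>1.05$. The other is $1-y/M+O(M^{-2})$, where

$$y=(1-i)\alpha+\frac{10}{1-\alpha+i\alpha},\qquad\operatorname{Re}y=\frac{(\alpha-2)(2\alpha^2+2\alpha-5)}{(1-\alpha)^2+\alpha^2}.$$

Hence, for all sufficiently large $M$, the SHSS method converges at $\alpha=1.1$, diverges at $\alpha=1.5$, and converges again at $\alpha=3$. The region $\Omega(A)$ thus has two components, the most that Theorem 2.2 allows for $n=2$.
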